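# Matrices that Generate Every GMRES Convergence Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Given a nonincreasing convergence curve and $n$ nonzero eigenvalues, one can construct a matrix with these eigenvalues, and an initial residual, for which GMRES follows the curve. We show that the matrix need not depend on the curve. For any $n$ nonzero eigenvalues there is a single $n$ by $n$ matrix that generates every nonincreasing curve, exactly and at all steps, as the initial residual ranges over $\mathbf{C}^n$. Every nonsingular matrix sufficiently close to a given nilpotent matrix of rank $n-1$ has this property. It follows that, among the complex matrices of fixed order with fixed nonzero eigenvalues and departure from normality at most $\rho$, the fraction that generate every curve tends to one as $\rho\to\infty$.

It is also shown that, for any nonzero eigenvalues, a single complex matrix reproduces every possible behavior of block GMRES, for all block sizes. With real matrices and real initial residuals, one matrix generates all curves that stay above any fixed relative tolerance. For distinct real eigenvalues the tolerance can be dropped.

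## 1 Introduction

The GMRES method [16] for a nonsingular $n$ by $n$ linear system

$$Ax=b \tag{1}$$

takes an initial residual $r^0$ and produces at step $k$ the residual $r^k$ of least 2-norm in

$$r^0+AK_k(A,r^0),\qquad K_k(A,v)=span\{v,Av,...,A^{k-1}v\}. \tag{2}$$

The norms $f_k=\|r^k\|$ satisfy

$$f_0\ge f_1\ge ...\ge f_{n-1}\ge 0,\qquad f_0>0. \tag{3}$$

We call any sequence (3) a *convergence curve*, and we say that $A$ *generates* the curve if it is obtained from some $r^0$. A basic question is which curves are excluded by given information about $A$.

Greenbaum and Strakoš [8] showed that the Krylov residual spaces $AK_k(A,r^0)$ of a problem can be reproduced by a matrix with any nonzero eigenvalues. Greenbaum, Pták and Strakoš [7] then showed that every curve occurs with every such spectrum, and all pairs $(A,r^0)$ with a given spectrum and curve were parametrized in [1]. Similar results are known for restarted GMRES [17], Ritz values [5], block GMRES [10], and weighted GMRES [14].

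In all of these constructions the matrix is built from the curve. They leave open the possibility that an arbitrary curve requires a matrix tailored to it, so that properties beyond the eigenvalues would rule out most curves.

Much less is known when $A$ is fixed and only $r^0$ varies. Zavorin, O'Leary and Elman [18] studied the curve $f_0=...=f_{n-1}$ of complete stagnation. They showed that for $n=2$ it occurs, for any eigenvalues, once the eigenvectors are sufficiently ill-conditioned, and they partially extended this to larger $n$. Meurant [15] treated the same curve for real matrices of order at most four. Chen and Soodhalter [4] have recently asked which curves between the best and the worst case are attained by a fixed matrix, with attention to tridiagonal Toeplitz matrices.

We prove that one matrix can generate all curves. Consider, for example,

$$A=\begin{pmatrix}1&\rho&&\\&1&\ddots&\\&&\ddots&\rho\\&&&1\end{pmatrix}. \tag{4}$$

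If $\rho$ exceeds a number depending only on $n$, then every sequence (3) is the GMRES curve of this matrix for some complex $r^0$. Exact stagnation may be prescribed at any set of steps, and reductions of any size at the others. The same is true, for large $\rho$, with any nonzero numbers on the diagonal. It is also true for all but a vanishing fraction of the complex matrices with those eigenvalues, as the bound on their departure from normality grows.

For such a matrix, complete knowledge of $A$ excludes no curve. Knowing also the first $k$ residual norms says nothing about the later ones, except that they do not increase. The matrices we obtain are far from normal. The order $n$ is fixed in all limits, and we do not estimate how the required non-normality depends on $n$.

Matrices and vectors are complex unless they are said to be real. The unit vectors are $e_1,...,e_n$, the 2-norm is $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The strict lower triangle of $X$ is $\hat{\mathcal L}(X)$, and "Hessenberg" means upper Hessenberg. The *unitary factor* of a nonsingular matrix is the result of applying the Gram-Schmidt process to its columns.

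In section 2 we reduce the problem to finding decompositions $W^*AW=QR$ with a prescribed unitary matrix $Q$. Section 3 constructs such decompositions, first for matrices close to a nilpotent matrix, then in real arithmetic, and then in the generality needed for block GMRES. Section 4 shows that generating every curve is typical among highly non-normal matrices with given eigenvalues. Section 5 lists open questions.

## 2 Matrices that Generate All Krylov Residual Spaces

Any Hessenberg matrix $H$ can be factored as

$$H=G_1G_2\cdots G_{n-1}R, \tag{5}$$

where $R$ is upper triangular and $G_k$ differs from the identity only in rows and columns $k$ and $k+1$, where it equals

$$\begin{pmatrix}c_k&-s_k\\ s_k&\bar c_k\end{pmatrix},\qquad |c_k|\le1,\quad s_k=\sqrt{1-|c_k|^2}.$$

The factors are real if $H$ is real. If $H_k$ is the leading $k$ by $k$ block of $H$, then

$$H_{k+1,k}=s_kR_{kk},\qquad \det H_k=c_kR_{11}\cdots R_{kk},\qquad k<n. \tag{6}$$

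If $H$ is nonsingular, GMRES applied to $H$ with $r^0=e_1$ gives [16]

$$\|r^k\|=s_1s_2\cdots s_k. \tag{7}$$

If $H=Q$ is unitary, then $R$ is diagonal, and with $c_0=1$ we have

$$|Q_{jn}|=|c_{j-1}|\,s_j\cdots s_{n-1}. \tag{8}$$

**Definition 1.** A matrix $A$ *admits* a unitary matrix $Q$ if

$$W^*AW=QR \tag{9}$$

for some unitary $W$ and some upper triangular $R$. A nonsingular matrix is *universal* if it admits every unitary Hessenberg matrix.

Schur's theorem says that every matrix admits $Q=I$. The following theorem rests on the correspondence between GMRES and unitary Hessenberg matrices developed in [8] and [11].

**Theorem 1.** For a nonsingular matrix $A$, the following are equivalent.

(a) $A$ is universal.

(b) For every nonsingular $B$ and every $v\ne0$, there is a unitary $U$ such that $\tilde A=U^*AU$ satisfies

$$\tilde AK_k(\tilde A,v)=BK_k(B,v),\qquad k=1,...,n. \tag{10}$$

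(c) $A$ generates every convergence curve.

*Proof:* Assume (a). Choose a unitary $V$, with first column $v/\|v\|$, such that $V^*BV$ is Hessenberg. Write $V^*BV=QR'$ as in (5), take $W$ and $R$ from (9), and put $U=WV^*$. Then $\tilde A=VQRV^*$, so $\tilde A$ and $B$ map the span of the first $j$ columns of $V$ onto the same space, for every $j$. Each $K_k(B,v)$ is such a span. Since $K_{k+1}(B,v)=span\{v\}+BK_k(B,v)$, induction gives $K_k(\tilde A,v)=K_k(B,v)$, and (10) follows.

Assume (b), and let a curve be given. Take $v=f_0e_1$ and $B=G_1\cdots G_{n-1}$, with $s_k=f_k/f_{k-1}$, or $s_k=0$ if $f_{k-1}=0$. By (7) and (10), $A$ generates the curve from $r^0=Uv$.

Assume (c), and let $Q$ be an unreduced unitary Hessenberg matrix with sines $s_k$. Apply the Arnoldi process to an initial residual that gives the curve (7). This shows that $A$ admits a unitary Hessenberg matrix $Q'$ with the same sines. By (8), $Qe_n=\Theta Q'e_n$ for some unitary diagonal $\Theta$.

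Since $Q_{1n}\neq0$, the first $k<n$ columns of $Q$ span the set of vectors in $span\{e_1,...,e_{k+1}\}$ that are orthogonal to $Qe_n$. The same holds for $\Theta Q'$. Hence $Q^*\Theta Q'$ is upper triangular, and on replacing $W$ by $W\Theta^*$ we see that $A$ admits $Q$. Finally, the set of matrices admitted by $A$ is closed, since the unitary group is compact, and every unitary Hessenberg matrix is a limit of unreduced ones. $\square$

## 3 Decompositions of the Form $W^*AW=QR$

Equation (9) says that $\hat{\mathcal L}(Q^*W^*AW)=0$. We solve it with the Brouwer degree, a tool applied to inverse eigenvalue problems by Friedland [6].

Let $\Phi$ be a continuous map of a finite-dimensional space into itself, with no zero on the boundary of a bounded open set $\Omega$. We use these standard properties of its degree on $\Omega$ [12].

1. If the degree is nonzero, then $\Phi$ has a zero in $\Omega$.
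2. The degree is unchanged by homotopies with no zeros on $\partial\Omega$, and hence by uniformly small perturbations.
3. The degree of a Cartesian product of maps is the product of the degrees.
4. If there is exactly one zero in $\Omega$, and the derivative there is nonsingular, then the degree is $\pm1$.
5. If $\Phi$ is holomorphic and has a zero in $\Omega$, then the degree is positive.

### 3.1 Matrices Close to a Nilpotent Matrix

**Theorem 2.** Let $N$ be an $n$ by $n$ nilpotent matrix of rank $n-1$. There is a $\delta>0$ such that every nonsingular matrix $A$ with $\|A-N\|<\delta$ is universal.

The difficulty is that one $\delta$ must serve for all curves. As some of the ratios $f_k/f_{k-1}$ tend to zero, the Krylov spaces approach invariant subspaces, and these are very sensitive to perturbations of $N$. We therefore solve (9) for the singular matrix $N$ itself, for reduced as well as unreduced $Q$, in a way that survives perturbation.

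Let $\mathcal Z_n$ be the space of strictly lower triangular $n$ by $n$ matrices.

**Definition 2.** The matrix $N$ admits $Q$ *stably* if there are a continuous map $W$ from $\mathcal Z_n$ to the unitary matrices, and a bounded open set $\Omega\subset\mathcal Z_n$, such that

$$\Phi(Z)=\hat{\mathcal L}\big(Q^*W(Z)^*NW(Z)\big) \tag{11}$$

has no zero on $\partial\Omega$ and has nonzero degree on $\Omega$. For $n=1$ the condition is regarded as satisfied.

If $N$ admits $Q$ stably, then by properties 1 and 2, every $A$ close enough to $N$ admits every unitary matrix close enough to $Q$. Stability is preserved by a unitary similarity of $N$. It is also preserved when $Q$ is multiplied on the right by a unitary diagonal matrix, since this composes $\Phi$ with an invertible linear map.

**Lemma 1.** A nilpotent matrix $N$ of rank $n-1$ stably admits every unreduced unitary Hessenberg matrix $Q$. If $N$ and $Q$ are real, this holds with all matrices in Definition 2 real.

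*Proof:* The argument is the same in the real and complex cases. Let $n\ge2$. We may assume that $N$ is strictly lower triangular with positive subdiagonal, and that

$$Q=G_1\cdots G_{n-1}\,diag(1,...,1,(-1)^{n-1}).$$

Let $C$ be the cyclic shift, with $Ce_k=e_{k+1}$ for $k<n$ and $Ce_n=e_1$, and let $E=I-e_ne_n^*$. For $0\le\theta\le1$, put

$$N_\theta=\theta N+(1-\theta)CE,$$

and obtain $Q_\theta$ from $Q$ by replacing each $c_k$ by $\theta c_k$. Each $N_\theta$ is strictly lower triangular with positive subdiagonal, and $Q_0=C$. The sines of $Q_\theta$ are at least those of $Q$, so by (8),

$$|(Q_\theta)_{1n}|\ge\eta\equiv s_1\cdots s_{n-1}>0.$$

Let $Y=Y(Z)$ be the unitary factor of $C(I+Z)$, and take $W=YQ_\theta^*$. The map (11) for the pair $(N_\theta,Q_\theta)$ is then

$$\Phi_\theta(Z)=\hat{\mathcal L}(Y^*N_\theta YQ_\theta^*).$$

We first locate its zeros. Suppose that

$$\Phi_\theta(Z)=0,\qquad \|Ye_n-e_1\|\le\eta/2, \tag{12}$$

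and put $v=We_1$. Since $|(Ye_n)^*v|=|(Q_\theta)_{1n}|\ge\eta$, the first entry of the unit vector $v$ has modulus at least $\eta/2$. The vectors $v,N_\theta v,...,N_\theta^{n-1}v$ are therefore independent.

By (12), $N_\theta W=YR$ with $R$ upper triangular. The matrix $W^*N_\theta W=Q_\theta R$ is Hessenberg, and by the independence just noted it is unreduced. Hence, for $k<n$, we have $R_{kk}\neq0$, and the first $k$ columns of $W$ span $K_k(N_\theta,v)$. It follows that the first $k$ columns of $Y$, and so those of $C(I+Z)$, have the same span as the first $k$ columns of

$$K=(N_\theta v,\ N_\theta^2v,\ ...,\ N_\theta^{n-1}v,\ e_1).$$

The matrix $C^*K$ is lower triangular with nonzero diagonal. Thus $I+Z$ is obtained by scaling the columns of $C^*K$ so that the diagonal entries are one.

The entries of $C^*K$ are bounded, and its diagonal entries are bounded away from zero, by constants depending only on $N$ and $\eta$. So $\|Z\|<M$ for a constant $M$ independent of $\theta$. Moreover, the last column of $C(I+Z)$ is $e_1$ and the other columns are orthogonal to it, so $Ye_n=e_1$. Therefore no $\Phi_\theta$ vanishes on the boundary of

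$$\Omega=\{Z:\ \|Z\|<M,\ \ \|Y(Z)e_n-e_1\|<\eta/2\}.$$

It remains to find the degree of $\Phi_0$. At a zero in $\Omega$ we have $v=YC^*e_1=Ye_n=e_1$, so $K=C$ and $Z=0$. Conversely, $0\in\Omega$ and $\Phi_0(0)=\hat{\mathcal L}(E)=0$.

With $X=Z-Z^*$ we have $Y=C(I+X)+O(\|Z\|^2)$. The derivative of $\Phi_0$ at zero is thus the real linear map

$$Z\mapsto\hat{\mathcal L}(ECXC^*-XE).$$

Suppose the right-hand side vanishes. Its last row gives $X_{nj}=0$ for $j<n$. Its first column then gives $X_{i1}=X_{i-1,n}=-\bar X_{n,i-1}=0$ for $1<i<n$. The remaining entries give $X_{ij}=X_{i-1,j-1}$ for $1<j<i<n$. Hence $Z=0$. By properties 4 and 2, the maps $\Phi_0$ and $\Phi_1$ have degree $\pm1$. $\square$

The next lemma is the step that requires complex arithmetic.

**Lemma 2.** A nilpotent matrix $N$ of rank $n-1$ stably admits every unitary Hessenberg matrix $Q$.

*Proof:* We use induction on $n$. By Lemma 1 we may assume that $Q_{k+1,k}=0$ for some $k$. Then $Q=diag(Q_1,Q_2)$, with unitary Hessenberg blocks of orders $k$ and $n-k$. Take $N$ strictly upper triangular, and partition it in the same way:

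$$N=\begin{pmatrix}N_1&N_{12}\\0&N_2\end{pmatrix}.$$

The superdiagonal of $N$ has no zero entry, so the induction hypothesis applies to $(N_i,Q_i)$, $i=1,2$. It provides maps $W_i$, $\Phi_i$ and sets $\Omega_i$. For a block of order one we take $W_i=1$ and omit the corresponding variable and equation.

Identify $Z\in\mathcal Z_n$ with $(Z_1,Z_2,X)$, where $Z_1,Z_2$ are its diagonal blocks and $X$ is its lower left block. Define the unitary matrices

$$U(X)=\begin{pmatrix}I&-X^*\\X&I\end{pmatrix}\begin{pmatrix}(I+X^*X)^{-1/2}&0\\0&(I+XX^*)^{-1/2}\end{pmatrix},$$

$$W(Z)=U(X)\,diag(W_1(Z_1),W_2(Z_2)).$$

Let $N_1(X)$ and $N_2(X)$ be the diagonal blocks of $U(X)^*NU(X)$. The three blocks of (11) are

$$\hat{\mathcal L}\big(Q_i^*W_i(Z_i)^*N_i(X)W_i(Z_i)\big),\quad i=1,2,\qquad\text{and}\qquad T_2(Z)\,\Psi(X)\,T_1(Z), \tag{13}$$

where

$$\Psi(X)=N_2X-XN_1-XN_{12}X,$$

$$T_1(Z)=(I+X^*X)^{-1/2}W_1(Z_1),\qquad T_2(Z)=Q_2^*W_2(Z_2)^*(I+XX^*)^{-1/2}.$$

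The matrices $T_1$ and $T_2$ are always nonsingular. The equation $\Psi(X)=0$ says that the range of $\binom{I}{X}$ is invariant under $N$. But $N$ is similar to a single Jordan block, so it has only one invariant subspace of dimension $k$. Hence $\Psi(X)=0$ if and only if $X=0$.

In (13), replace $N_i(X)$ by $N_i(\theta X)$ and $T_i(Z)$ by $T_i(\theta Z)$. For every $\theta\in[0,1]$, the zeros are exactly the points with

$$X=0,\qquad\Phi_1(Z_1)=0,\qquad\Phi_2(Z_2)=0.$$

None of them lies on the boundary of $\Omega=\Omega_1\times\Omega_2\times\{\|X\|<1\}$. At $\theta=0$ the map is the Cartesian product of $\Phi_1$, $\Phi_2$, and the holomorphic map $X\mapsto T_2(0)\Psi(X)T_1(0)$. Its degree is nonzero by properties 3 and 5, and so the same is true at $\theta=1$. $\square$

*Proof of Theorem 2:* By Lemma 2, each unitary Hessenberg matrix $Q$ has a neighborhood in the unitary group, and a number $\delta_Q>0$, such that every $A$ with $\|A-N\|<\delta_Q$ admits every matrix in the neighborhood. The unitary Hessenberg matrices form a compact set. Cover it by finitely many of these neighborhoods, and let $\delta$ be the least of the corresponding numbers $\delta_Q$. $\square$

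The rank condition is necessary. If $N$ is nilpotent of rank less than $n-1$, then GMRES for $N+\epsilon I$, $\epsilon\neq0$, always terminates before step $n$.

### 3.2 Real Matrices and Real Initial Residuals

In real arithmetic there is an obstruction. Suppose that a real matrix $A$ generates the curves $f_k=\epsilon^k$, for arbitrarily small $\epsilon>0$, from real initial residuals. By (6) and (7), $A$ is orthogonally similar to Hessenberg matrices whose subdiagonal entries have modulus at most $\epsilon\|A\|$. In the limit it is orthogonally similar to a real triangular matrix, so its eigenvalues are real.

This obstruction disappears when the total reduction before step $n$ is bounded.

**Theorem 3.** Let $N$ be a real nilpotent matrix of rank $n-1$, and let $0<\eta\le1$. There is a $\delta>0$ such that every real nonsingular $A$ with $\|A-N\|<\delta$ generates, from real initial residuals, every curve with $f_{n-1}\ge\eta f_0$.

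*Proof:* The real orthogonal Hessenberg matrices with $s_1\cdots s_{n-1}\ge\eta$ form a compact set of unreduced matrices. By the real case of Lemma 1 and the covering argument above, every real $A$ close enough to $N$ admits all of them, with $W$ real. Choose $s_k=f_k/f_{k-1}$ and $r^0=f_0We_1$, and use (7). $\square$

For distinct real eigenvalues no tolerance is needed, and it is enough to alter one row of a diagonal matrix.

**Theorem 4.** Let $\lambda_1,...,\lambda_n$ be distinct nonzero real numbers with $|\lambda_1|\le...\le|\lambda_n|$. For all sufficiently large $t$, the matrix

$$A_t=\begin{pmatrix}\lambda_n&t(\lambda_1-\lambda_n)&\cdots&t^{n-1}(\lambda_{n-1}-\lambda_n)\\&\lambda_1&&\\&&\ddots&\\&&&\lambda_{n-1}\end{pmatrix} \tag{14}$$

generates every convergence curve from a real initial residual.

*Proof:* Let $\Lambda=diag(\lambda_1,...,\lambda_n)$ and $D_t=diag(1,t^{-1},...,t^{1-n})$, and define $S$ by

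$$Sy=(y_1+...+y_n,\ y_1,\ ...,\ y_{n-1})^T.$$

Then $A_t=D_tS\Lambda S^{-1}D_t^{-1}$.

For $k\le j$, let $l^{kj}$ be the vector with entries

$$l^{kj}_i=\prod_{k\le m\le j,\ m\ne i}(1-\lambda_i/\lambda_m)^{-1},\qquad k\le i\le j,$$

and zeros elsewhere. These entries are the values at the origin of the Lagrange polynomials for $\lambda_k,...,\lambda_j$, so they sum to one. The ordering of the eigenvalues gives $l_k^{kj}>0$. Also, $(I-\Lambda/\lambda_k)l^{kj}$ equals $l^{k+1,j}$ if $j>k$, and is zero if $j=k$.

For $x=(x_1,...,x_{n-1})$, and with $x_n=0$, let $V=V(x)$ have the columns

$$v^k=\sum_{j=k}^nx_k\cdots x_{j-1}(1-x_j)\,l^{kj}.$$

The coefficients sum to one, and they are nonnegative for $x\in[0,1]^{n-1}$. So $V$ is lower triangular with column sums one, and its diagonal is positive on a cube $[0,1+\epsilon]^{n-1}$, for some $\epsilon>0$. Furthermore,

$$\Lambda v^k=\lambda_k(v^k-x_kv^{k+1}),\quad k<n,\qquad \Lambda v^n=\lambda_nv^n. \tag{15}$$

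For $x$ in this cube, let $W$ be the orthogonal factor of $D_tSV$, and let $H=W^TA_tW$. By (15), $H$ is Hessenberg, and $H_{k+1,k}=0$ when $x_k=0$.

Let $k<n$. The leading $k$ by $k$ blocks of $SV$ and $S\Lambda V$ have last columns $e_1$ and $\lambda_k(1-x_k)e_1$. Their determinants are therefore

$$(-1)^{k+1}\prod_{i<k}V_{ii}\qquad\text{and}\qquad(-1)^{k+1}\lambda_k(1-x_k)\prod_{i<k}\lambda_iV_{ii}.$$

If $X$ consists of the first $k$ columns of $D_tSV$, then $\det H_k=\det(X^TA_tX)/\det(X^TX)$. Expand both determinants by the Cauchy-Binet formula. The weight of each set of rows other than $\{1,...,k\}$ is smaller than the weight of that set by a factor of at least $t^2$. Hence, uniformly on the cube,

$$\det H_k\to\lambda_1\cdots\lambda_k(1-x_k)\qquad\text{as } t\to\infty. \tag{16}$$

Factor $H$ as in (5), and put

$$\gamma_k(x)=sign(\lambda_1\cdots\lambda_k)\,\frac{\det H_k}{|R_{11}\cdots R_{kk}|}.$$

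The denominator is the volume spanned by the first $k$ columns of $H$, so $\gamma_k$ is continuous. By (6), $|\gamma_k|=|c_k|$. For large $t$, (6) and (16) show that $\gamma_k=1$ on the face $x_k=0$, and that $\gamma_k<0$ on the face $x_k=1+\epsilon$.

By the Poincaré-Miranda theorem (the intermediate value theorem for a cube), the map $(\gamma_1,...,\gamma_{n-1})$ takes every value in $[0,1]^{n-1}$. Thus the sines of $H$ can be prescribed arbitrarily, and (7) gives the result with $r^0=f_0We_1$. $\square$

### 3.3 Arbitrary Unitary Factors and Block GMRES

Block GMRES leads to (9) with matrices $Q$ that are not Hessenberg, and Theorem 2 does not extend to all of these. For example, let $n\ge4$, and let $N$ be strictly upper triangular with all entries above the diagonal equal to one. For $A$ near $N$, the Hermitian part of $A$ has $n-1$ negative eigenvalues. So $W^*AW$ cannot have a zero leading 2 by 2 block, as it would if $Q$ were the permutation that reverses the unit vectors.

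Nevertheless, there are matrices with any nonzero eigenvalues that admit every $Q$. Recall that a matrix is *nonderogatory* if it has one Jordan block for each distinct eigenvalue. Companion matrices are examples.

**Theorem 5.** Let $B_0$ be nonsingular and nonderogatory. For every nonsingular $S$ outside a proper algebraic subset, there is a number $t$ with the following property. If $D=diag(d_1,...,d_n)$ and $d_k\ge t\,d_{k+1}>0$ for all $k<n$, then

$$A=DSB_0S^{-1}D^{-1} \tag{17}$$

admits every unitary matrix.

A *flag* is a chain of subspaces of $\mathbf C^n$ of dimensions $1,...,n$. The flags form a smooth projective variety $\mathcal F$ of dimension $m=n(n-1)/2$. For nonsingular $X$, let $\langle X\rangle$ be the flag spanned by the leading columns of $X$. Then (9) reads $\langle W^*AW\rangle=\langle Q\rangle$.

Put $A_0=SB_0S^{-1}$. On the $m$-dimensional space of unit lower triangular matrices $L$, define

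$$\pi(L)=\langle L^{-1}A_0L\rangle.$$

This map is a holomorphic model of $W\mapsto\langle W^*AW\rangle$. To study it we use two classical results.

- *Borel's theorem* [2]. A connected abelian linear algebraic group acting on a nonempty projective variety has a fixed point.
- *Kleiman's theorem* [9]. Let a connected algebraic group act transitively on a variety $O$ with subvarieties $X$ and $Y$. For $g$ outside a proper algebraic subset of the group, $gX\cap Y$ has dimension at most $\dim X+\dim Y-\dim O$. It is empty if this number is negative.

**Lemma 3.** For $S$ outside a proper algebraic subset, the set $\pi^{-1}(\langle P\rangle)$ is finite and nonempty for every permutation matrix $P$.

*Proof:* It suffices to treat one $P$. In $\mathcal F\times\mathcal F$, consider the sets

$$\Gamma=\{(\langle L\rangle,\langle LP\rangle):\ L\text{ unit lower triangular}\},\qquad\mathcal G(B)=\{(F,BF):\ F\in\mathcal F\}.$$

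The solutions of $\pi(L)=\langle P\rangle$ correspond to the points of $\Gamma\cap\mathcal G(A_0)$. The variety $\Gamma$ is irreducible of dimension $m$, so $\bar\Gamma\setminus\Gamma$ has dimension less than $m$.

We first show that $\bar\Gamma$ meets $\mathcal G(B)$ for every nonsingular $B$. Since $\mathcal F$ is projective, the matrices $B$ for which this holds form an algebraic subset of $GL_n$. This subset contains every matrix $LPRL^{-1}$ with $R$ nonsingular and upper triangular. The derivative of $(L,R)\mapsto LPRL^{-1}$ at $(I,R)$, multiplied on the left by $(PR)^{-1}$, is

$$(Z,R')\mapsto R^{-1}P^{-1}ZPR-Z+R^{-1}R',$$

with $Z$ strictly lower triangular and $R'$ upper triangular. For $R=diag(1,\tau,...,\tau^{n-1})$, the strict lower triangle of the first term is $O(\|Z\|/\tau)$. So the derivative is onto for large $\tau$. The algebraic subset therefore has interior points, and it is all of $GL_n$.

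Next, by the Bruhat decomposition, $GL_n$ has finitely many orbits $O$ on $\mathcal F\times\mathcal F$. We claim that

$$\dim(\mathcal G(B_0)\cap\bar O)\le\dim O-m. \tag{18}$$

(Dimension formulas of this kind go back to Lusztig [13]. We include a proof.) Let $X$ be an irreducible component of $\{F:(F,B_0F)\in\bar O\}$. The nonsingular polynomials in $B_0$ form a connected abelian group that preserves this set, and hence preserves $X$. By Borel's theorem, $X$ contains a flag $F_0$ with $B_0F_0=F_0$.

Near $F_0$, write $F=\langle V(F)\rangle$ with $V$ holomorphic. The map

$$F\mapsto\langle V(F)^{-1}B_0V(F)\rangle$$

sends a neighborhood of $F_0$ in $X$ into $\{F':(\langle I\rangle,F')\in\bar O\}$, which has dimension $\dim O-m$. Its fiber through $F_0$ consists of flags invariant under $B_0$. There are finitely many of these, because $B_0$ is nonderogatory. This proves (18).

Finally, $\mathcal G(A_0)$ is the translate of $\mathcal G(B_0)$ by $S$. Apply Kleiman's theorem in each orbit. By (18), for $S$ outside a proper algebraic subset, $\mathcal G(A_0)$ misses $\bar\Gamma\setminus\Gamma$ and meets $\Gamma$ in a finite set. This set is nonempty, since $\mathcal G(A_0)$ meets $\bar\Gamma$. $\square$

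*Proof of Theorem 5:* Fix $S$ as in Lemma 3. Let $\mathcal U$ be the set of flags $F$ for which $\pi^{-1}(F)$ has an isolated point. It contains every $\langle P\rangle$.

The points that are isolated in their fibers form a Zariski open set. By Chevalley's theorem, the image $\mathcal U$ of this set is constructible, that is, a finite union of differences of algebraic sets. It is also open in the usual topology, because a holomorphic map with discrete fibers between manifolds of equal dimension is open.

We claim that for every flag $F$ there is a unitary diagonal $\Theta$ with

$$\Theta F\in\mathcal U. \tag{19}$$

By Gaussian elimination, $F=\langle LP\rangle$ for some unit lower triangular $L$ and some permutation $P$. As the ratios $d_k/d_{k+1}$ tend to infinity, $DF=\langle DLD^{-1}P\rangle$ tends to $\langle P\rangle$. So the nonsingular complex diagonal matrices $\Theta$ that satisfy (19) form a nonempty, open, constructible set. Such a set contains all nonsingular diagonal matrices outside the zero set of some nonzero polynomial. A nonzero polynomial cannot vanish at all unitary diagonal matrices, and the claim follows.

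Now let $DLD^{-1}=WR$ be the Gram-Schmidt factorization. By (17),

$$W^*AW=RDL^{-1}A_0LD^{-1}R^{-1},$$

and therefore

$$\pi_D(L)\equiv D^{-1}\langle W^*AW\rangle=(D^{-1}RD)\,\pi(L). \tag{20}$$

As $t\to\infty$, we have $DLD^{-1}\to I$, and so $R\to I$. The entries of $D^{-1}RD-I$ are no larger in modulus than those of $R-I$. Hence $\pi_D\to\pi$, uniformly for bounded $L$ and for all $D$ allowed in the theorem.

Let $F\in\mathcal U$. Choose a small closed ball around an isolated point of $\pi^{-1}(F)$, so that the ball contains no other preimage and is mapped into a coordinate chart centered at $F$. By property 5, $\pi$ has positive degree on this ball. By properties 1 and 2, some fixed neighborhood of $F$ lies in the range of $\pi_D$ for all large $t$.

By (19), the translates of these neighborhoods by unitary diagonal matrices cover $\mathcal F$, and by compactness finitely many of them suffice. So, for large $t$, every flag has a unitary diagonal translate in the range of $\pi_D$.

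Given a unitary $Q$, apply this to the flag $D^{-1}\langle Q\rangle$. Since diagonal matrices commute, (20) gives unitary matrices $W$ and $\Theta$, with $\Theta$ diagonal, such that $\langle W^*AW\rangle=\Theta\langle Q\rangle$. Then $\langle(W\Theta)^*A(W\Theta)\rangle=\langle Q\rangle$. $\square$

**Corollary.** For any $n$ nonzero complex numbers there is a matrix $A$ with these eigenvalues and the following property. For every nonsingular $n$ by $n$ matrix $B$, every block size $p$, and every $n$ by $p$ block $R^0$ of initial residuals, there is a unitary $U$ such that block GMRES for $(A,UR^0)$ has the residuals $UR^k$ at all steps. Here $R^k$ are the residuals of block GMRES for $(B,R^0)$.

*Proof:* Take $A$ from Theorem 5, with $B_0$ a companion matrix. Let $K_k$ be the span of the columns of $R^0,BR^0,...,B^{k-1}R^0$. Choose a unitary $V$ such that the flag $\langle V\rangle$ contains every nonzero $K_k$. Write $V^*BV=QR'$ with $Q$ unitary and $R'$ upper triangular, take $W$ from (9), and put $U=WV^*$.

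As in Theorem 1, $\tilde A=U^*AU$ satisfies $\tilde AK_k=BK_k$ for all $k$. Since $K_{k+1}=K_1+BK_k$, the spaces $K_k$ are also the block Krylov spaces of $\tilde A$. For both matrices, $R^k$ is thus the projection of $R^0$ onto the orthogonal complement of $BK_k$. $\square$

## 4 Most Highly Non-Normal Matrices with Given Eigenvalues Generate Every Curve

Write a matrix in Schur form as $U(\Lambda+T)U^*$, with $\Lambda$ diagonal and $T$ strictly upper triangular. Its departure from normality is $\|T\|_F$. In these coordinates, Lebesgue measure on the complex matrices is a constant multiple of

$$\prod_{i<j}|\lambda_i-\lambda_j|^2\;d\Lambda\;dT\;dU$$

(see [3, section 2.1]). The natural measure on the matrices with given eigenvalues is therefore $dT\,dU$. Universality does not depend on $U$, so only $T$ matters.

Let $J$ have ones on the superdiagonal and zeros elsewhere.

**Theorem 6.** For each $n$ and each $\epsilon>0$ there is a number $\sigma$ with the following property. Let $\Lambda=diag(\lambda_1,...,\lambda_n)$ be nonsingular, and let $\rho\ge\sigma\max_i|\lambda_i|$. Then:

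(a) The bidiagonal matrix $\Lambda+\rho J$ is universal.

(b) If $T$ is uniformly distributed on the ball $\|T\|_F\le\rho$ of complex strictly upper triangular matrices, then $\Lambda+T$ is universal with probability at least $1-\epsilon$.

(c) The same holds if the entries of $T$ above the diagonal are independent complex normal variables with mean zero and variance $\rho^2$.

*Proof:* For strictly upper triangular $N$, let $\delta(N)$ be the largest $\delta\in[0,1]$ such that every nonsingular $A$ with $\|A-N\|<\delta$ is universal. This function is continuous. By Theorem 2 it is positive whenever the superdiagonal of $N$ has no zero entry.

Universality is unchanged by multiplication by a nonzero scalar. Hence $\Lambda+\rho N=\rho(N+\Lambda/\rho)$ is universal whenever $\delta(N)>1/\sigma$. For (a), take $\sigma>1/\delta(J)$. In (b) and (c), the distribution of $N=T/\rho$ depends only on $n$, and $\delta(N)>0$ almost surely. So the probability that $\delta(N)\le1/\sigma$ tends to zero as $\sigma\to\infty$. $\square$

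Part (a) includes the example (4). Theorem 2 also covers every nonsingular tridiagonal Toeplitz matrix whose superdiagonal entry is sufficiently large, for the given $n$, compared with the other two entries. For these matrices, every curve in the question of [4] is attained.

As another example, take the companion matrices

$$B_0=\begin{pmatrix}0&1&&\\&\ddots&\ddots&\\&&0&1\\-a_0&-a_1&\cdots&-a_{n-1}\end{pmatrix},\qquad a_0\ne0,$$

which were used in [8] to exhibit complete stagnation with any eigenvalues. With $D_t=diag(1,t^{-1},...,t^{1-n})$, we have $t^{-1}D_tB_0D_t^{-1}\to J$ as $t\to\infty$. After one diagonal scaling, then, each of these matrices generates all curves.

If the nonzero eigenvalues are closed under conjugation, then $B_0$ is real and Theorem 3 applies as well. For any $\eta>0$, one real matrix with these eigenvalues generates, from real initial residuals, all curves with $f_{n-1}\ge\eta f_0$.

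Finally, every nonderogatory matrix is similar to a companion matrix, and a similarity transformation amounts to a change of inner product. So for every nonsingular nonderogatory matrix there is one inner product in which GMRES produces every convergence curve, as the initial residual ranges over $\mathbf C^n$.

## 5 Conclusions and Open Questions

The theorem of [7,8] provides, for each spectrum and each curve, a matrix and an initial residual. We have shown that, with complex initial residuals, the matrix can be chosen before the curve. Among matrices with the given eigenvalues and a large enough bound on the departure from normality, nearly any choice will do. Some choices also reproduce every behavior of block GMRES. For universal matrices, any restriction on the residual norms beyond (3) has to involve the initial residual.

Several questions remain.

1. Our thresholds come from compactness arguments, and we have no upper bounds for them. For the matrix (4), the condition $\rho\ge2$ is necessary, since the curve $1,1,0,...,0$ requires the field of values of the leading 2 by 2 block to contain the origin. We do not know whether some $\rho$ independent of $n$ is sufficient.

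2. The universal matrices found here may be very ill-conditioned. It would be of interest to know the least condition number of a universal matrix of order $n$.

3. A real matrix that generates every curve from real initial residuals must have real eigenvalues. Theorem 4 provides such a matrix when the eigenvalues are also distinct. For repeated real eigenvalues we have proved only the version with a tolerance, Theorem 3.
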